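\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that \textsc{MinCharge} is Consistent and 2-Robust\\ in Affine Parallel-Link Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit coordination mechanisms that receive a prediction of the input rate, for non-atomic routing on parallel links with affine latencies. Christodoulou, Christoforidis, Sgouritsa and Vlachos proved that their \textsc{MinCharge} mechanism achieves the optimal cost when the prediction is correct (\emph{consistency}), and at most twice the optimal cost for every prediction (\emph{$2$-robustness}). We give a short, self-contained proof of this theorem. We observe that the modified latency of a link never exceeds its marginal cost. Robustness then follows from one chain of inequalities, which covers all input rates at once and bounds the latency of each individual user. We also give a short proof of the matching lower bound, and extend both arguments to parallel links with polynomial latencies of degree at most $d$ and non-negative coefficients, recovering the tight bound $d+1$.
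\end{abstract}

\section{Introduction}

Users who choose their own routes in a congested network may settle on a flow that costs more than necessary. The Price of Anarchy (PoA) \cite{KP99} measures this loss. For affine latencies its worst-case value is $4/3$, and two parallel links suffice to attain it \cite{RT02}.

A coordination mechanism (CM) \cite{CKN09,CMP14} tries to reduce the loss by raising the latencies before the demand is known. The added delay counts towards the social cost, so the designer has to use it sparingly. Christodoulou, Christoforidis, Sgouritsa and Vlachos \cite{CCSV25} gave the designer a prediction of the demand. Their main theorem states that, on parallel links with affine latencies, a mechanism called \textsc{MinCharge} removes the loss entirely if the prediction is correct, and loses at most a factor of $2$ otherwise.

Their proof tracks the equilibrium as the input rate grows. It distinguishes three ranges of rates, with a further case for a link of constant latency. Two ranges are handled by the $4/3$ theorem of \cite{RT02} or by its proof, along with the monotonicity of flows in the rate. The third is handled by differentiating a closed formula for the optimal cost. In this work we show that the theorem needs none of these steps.

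\subsection{Our Results}

We compare \textsc{MinCharge} with marginal-cost pricing. The mechanism depends on the prediction, but at every load it stays below the marginal cost, which does not. Once this is observed, the prediction plays no further role in the proof of robustness. More precisely:

\begin{itemize}
\item In Section~\ref{sec:main} we prove that \textsc{MinCharge} is consistent and $2$-robust on parallel links with affine latencies (Theorem~\ref{thm:main}). The only fact about optimal flows that we use is their first-order condition. The bound holds user by user. It also holds exactly for every value of the mechanism's tie-breaking parameter $\varepsilon>0$, which the analysis in \cite{CCSV25} treats as negligible. We then show, without computing any optimal flow, that no consistent mechanism has robustness below $2$ (Lemma~\ref{lem:lower}).
\item In Section~\ref{sec:ext} we give two further applications on parallel links; Section~\ref{sec:main} does not depend on them. For polynomial latencies of degree at most $d$ with non-negative coefficients we obtain the tight bound $d+1$ (Theorem~\ref{thm:poly}). For affine latencies we recover the robustness bound of the \textsc{ErrorTolerant} mechanism of \cite{CCSV25} (Theorem~\ref{thm:tolerant}).
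\end{itemize}

Our contribution is the proof rather than the bounds. We do not revisit the finer, rate-dependent estimates of \cite{CCSV25}.

\subsection{Related Work}

The model, the mechanisms and the affine bounds are due to \cite{CCSV25}. Our consistency argument is the sufficiency half of their characterization lemma, specialized to \textsc{MinCharge}. Our lower bound keeps their idea that a barely used link forces a jump in the latency of the other link.

{\bf Interventions.} Marginal-cost pricing is classical \cite{BMW56}. Karakostas and Kolliopoulos \cite{KK04} showed that, for affine latencies and known demand, optimal taxes lose at most a factor of $2$ when the taxes count as cost. Roughgarden \cite{Rou02} compared marginal costs with latencies to show that, in an optimal flow with affine latencies, no user travels more than twice as long as another. The last two steps of our chain~\eqref{eq:chain} are his argument, and \cite{CCSV25} use a similar estimate at the predicted rate. The first steps of the chain are the standard reason why Braess's paradox cannot occur on parallel links (see \cite{Mil06} for a general treatment). What we add is Lemma~\ref{lem:below}, which makes these classical arguments applicable to \textsc{MinCharge} at every rate.

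{\bf Algorithms with Predictions.} Consistency and robustness are the usual criteria for algorithms with unreliable advice \cite{LV21}, and \cite{GKST22} applied them to the PoA of cost-sharing protocols. The recent paper \cite{CCSV26} treats CMs with predictions in general congestion games. For non-atomic affine games, its mechanism can make one equilibrium optimal at the predicted demand while keeping all equilibria within a factor of $4$ at every demand. That paper also reports the tight bound $d+1$ for parallel links with polynomial latencies, crediting a 2026 paper that appears to be a revision of \cite{CCSV25}. We have not seen that revision, so our comparison of proofs refers to the version of July 2025.

\section{Preliminaries}

{\bf The setting.} A finite set $M$ of parallel links joins a source to a sink. Link $i$ has latency $\ell_i(x)=a_ix+b_i$ with $a_i,b_i\ge0$. A flow of rate $r>0$ is a non-negative vector $f=(f_i)_{i\in M}$ with sum $r$, and it \emph{uses} link $i$ if $f_i>0$. Its cost is $C(f)=\sum_i f_i\ell_i(f_i)$. We write $C_{opt}(r)$ for the least cost of a flow of rate $r$.

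{\bf Marginal costs.} The marginal cost of link $i$ is $\mu_i(x)=(x\ell_i(x))'=2a_ix+b_i$. It is continuous and non-decreasing, and
\begin{equation}\label{eq:sandwich}
\ell_i\le\mu_i\le2\ell_i .
\end{equation}
If $f^*$ is an optimal flow, then
\begin{equation}\label{eq:opt}
\mu_j(f_j^*)\le\mu_h(f_h^*)\qquad\text{for all $j,h$ with $f_j^*>0$,}
\end{equation}
since otherwise moving a little flow from $j$ to $h$ would lower the cost.

{\bf Coordination mechanisms and equilibria.} A CM replaces each $\ell_i$ by a non-decreasing, left-continuous function $\hat\ell_i\ge\ell_i$. The modified cost of a flow is $\hat C(f)=\sum_i f_i\hat\ell_i(f_i)$. As in \cite{CCSV25}, a \emph{Nash flow} is a user equilibrium in the sense of \cite{BS94}. Writing $\hat\ell_j(x^+)$ for the right limit at $x$, this means that
\begin{equation}\label{eq:nash}
\hat\ell_i(f_i)\le\hat\ell_j(f_j^+)\qquad\text{for all $i,j$ with $f_i>0$.}
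\end{equation}
Nash flows exist at every rate, because \eqref{eq:nash} is the first-order condition for minimizing the continuous function $\sum_i\int_0^{f_i}\hat\ell_i$ over the flows of that rate. This is our only use of left-continuity.

{\bf Learning-augmented framework.} The mechanism chooses $\hat\ell$ knowing the latencies and a predicted rate $\bar r>0$, but not the true rate $r$. It is \emph{consistent} if every Nash flow $f$ of rate $\bar r$ has $\hat C(f)=C_{opt}(\bar r)$. It is \emph{$\rho$-robust} if every Nash flow $f$ of every rate $r$ has $\hat C(f)\le\rho\,C_{opt}(r)$. Both conditions must hold for all networks and all predictions. The benchmark $C_{opt}$ always refers to the original latencies.

\section{The \textsc{MinCharge} Mechanism for Affine Latencies}\label{sec:main}

We first recall the mechanism and show that it stays below the marginal costs (Lemma~\ref{lem:below}). We then prove the main theorem (Theorem~\ref{thm:main}), and finally the matching lower bound (Lemma~\ref{lem:lower}).

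\subsection{The Mechanism and Marginal Costs}

Fix an optimal flow $\bar f$ for the predicted rate $\bar r$. Let $L$ be the largest latency of a link used by $\bar f$, and let $k$ be a used link that attains it. By \eqref{eq:sandwich} and \eqref{eq:opt},
\begin{equation}\label{eq:L}
L=\ell_k(\bar f_k)\le\mu_k(\bar f_k)\le\mu_i(\bar f_i)\qquad\text{for every link $i$.}
\end{equation}
Call link $i$ \emph{charged} if $\ell_i(\bar f_i)<L$. By \eqref{eq:L}, a charged link has $\ell_i(\bar f_i)<\mu_i(\bar f_i)$, so its latency is not constant.

\begin{definition}[\textsc{MinCharge} Mechanism \cite{CCSV25}]\label{def:mc}
Fix $\varepsilon>0$. For each charged link $i$, define $f_i^L>\bar f_i$ by $\ell_i(f_i^L)=L+\varepsilon$, and set
\[
\hat\ell_i(x)=L+\varepsilon\,\frac{x-\bar f_i}{f_i^L-\bar f_i}\qquad\text{for }\bar f_i<x<f_i^L .
\]
At all other loads, and on all other links, $\hat\ell_i(x)=\ell_i(x)$.\footnote{In \cite{CCSV25} the network is normalized so that $b_1<b_2<\cdots$, and the modified links are those with $i<k$. These are exactly the charged links. Indeed, by \eqref{eq:opt} the used links share a marginal cost $\lambda\ge L$; a used link has $b_i\le\lambda$ and latency $(\lambda+b_i)/2$, while an unused link has $b_i\ge\lambda$. The proof of Theorem~\ref{thm:main} does not need this normalization.}
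\end{definition}

Thus the latency of a charged link jumps to $L$ just after $\bar f_i$, and then rises along a segment until it rejoins $\ell_i$. It is strictly increasing and left-continuous.

\begin{lemma}\label{lem:below}
Under \textsc{MinCharge}, $\ell_i\le\hat\ell_i\le\mu_i$ for every link $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich}, only the new segment of a charged link needs checking. Its left endpoint $(\bar f_i,L)$ lies between the lines $\ell_i$ and $\mu_i$ by \eqref{eq:L}, and its right endpoint lies on $\ell_i$. Hence the whole segment lies between the two lines.
\end{proof}

\subsection{Consistency and Robustness}

\begin{theorem}\label{thm:main}
On parallel-link networks with affine latencies, \textsc{MinCharge} is consistent and $2$-robust, for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
{\bf Robustness.} Let $f$ be a Nash flow and $f^*$ an optimal flow, both of rate $r$. Since they have the same total, some link $j$ used by $f^*$ has $f_j\le f_j^*$. For every link $i$ used by $f$ and every link $h$,
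\begin{equation}\label{eq:chain}
\hat\ell_i(f_i)\;\le\;\hat\ell_j(f_j^+)\;\le\;\mu_j(f_j^*)\;\le\;\mu_h(f_h^*)\;\le\;2\ell_h(f_h^*).
\end{equation}
The first step is \eqref{eq:nash}. The second is Lemma~\ref{lem:below}, as $\mu_j$ is continuous and non-decreasing. The last two are \eqref{eq:opt} and \eqref{eq:sandwich}. Multiplying by $f_if_h^*/r$ and summing over $i$ and $h$ gives $\hat C(f)\le2\,C_{opt}(r)$.

{\bf Consistency.} Let $f$ be a Nash flow of rate $\bar r$. For any links $i,j$ with $f_i>\bar f_i$ and $f_j<\bar f_j$, the definition of the mechanism and \eqref{eq:nash} give
\[
L\;\le\;\hat\ell_i(f_i)\;\le\;\hat\ell_j(f_j^+)\;=\;\ell_j(f_j)\;\le\;\ell_j(\bar f_j)\;\le\;L ,
\]
so equality holds throughout. The first inequality is strict unless $\ell_i$ is constant, and $\ell_j(f_j)<\ell_j(\bar f_j)$ unless $\ell_j$ is constant. Hence $f$ and $\bar f$ can differ only on links of constant latency $L$, which are uncharged. Moving flow among such links does not change the cost, so $\hat C(f)=\hat C(\bar f)=C(\bar f)=C_{opt}(\bar r)$.
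\end{proof}

The chain \eqref{eq:chain} says more than $2$-robustness. Whatever the prediction, no user pays more than twice the smallest latency in an optimal flow for the true rate.

We next show that the factor $2$ cannot be improved. We make the second link so steep that it cannot cheaply absorb even a small excess of demand.

\begin{lemma}[Lower bound]\label{lem:lower}
No consistent mechanism is $\rho$-robust with $\rho<2$, even on two parallel links with affine latencies.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and put $\bar r=1+\delta$ and $r=1+2\delta$. Take $\ell_1(x)=x$ and $\ell_2(x)=ax+2$, where $a=2r/\delta^2$.

Let $g$ be a Nash flow of rate $\bar r$ under a consistent mechanism. Since $C(g)\le\hat C(g)=C_{opt}(\bar r)$, the flow $g$ is optimal. As $\mu_1(\bar r)>2=\mu_2(0)$, condition \eqref{eq:opt} forces $g_2>0$. So $g_1<\bar r$, and by \eqref{eq:nash},
\[
\hat\ell_1(\bar r)\ge\hat\ell_1(g_1^+)\ge\hat\ell_2(g_2)\ge2 .
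\]
Now let $f$ be any flow of rate $r$. If $f_1\ge\bar r$, both modified latencies are at least $2$, so $\hat C(f)\ge2r$. Otherwise $f_2>\delta$, so $\hat C(f)\ge a\delta^2=2r$. Sending everything along link $1$ shows that $C_{opt}(r)\le r^2$. Hence $\rho\ge2/r$, which tends to $2$ as $\delta\to0$.
\end{proof}

\begin{corollary}
On parallel-link networks with affine latencies, no consistent mechanism has better robustness than \textsc{MinCharge}.
\end{corollary}

\section{Polynomial Latencies and Error-Tolerant Design}\label{sec:ext}

In this section we reuse the chain \eqref{eq:chain} twice. For polynomial latencies the constant in its last step changes, and for the \textsc{ErrorTolerant} mechanism a constant enters its second step.

\subsection{Polynomial Latencies}

Let each $\ell_i$ be a polynomial of degree at most $d$ with non-negative coefficients, where $d\ge1$. The marginal cost $\mu_i(x)=\ell_i(x)+x\ell_i'(x)$ is continuous and non-decreasing, and \eqref{eq:sandwich} becomes $\ell_i\le\mu_i\le(d+1)\ell_i$. Conditions \eqref{eq:opt} and \eqref{eq:L} still hold, and each latency is either constant or strictly increasing. We define charged links as before. For a charged link $i$ and $x>\bar f_i$, we set
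\begin{equation}\label{eq:poly}
\hat\ell_i(x)=\max\Big\{\ell_i(x),\;L+\theta_i\big(\ell_i(x)-\ell_i(\bar f_i)\big)\Big\},
\qquad\theta_i=\frac{\varepsilon}{L+\varepsilon-\ell_i(\bar f_i)}\in(0,1),
\end{equation}
and we change nothing else. For affine latencies this coincides with Definition~\ref{def:mc}.

\begin{theorem}\label{thm:poly}
On parallel links with polynomial latencies of degree at most $d$ and non-negative coefficients, the mechanism \eqref{eq:poly} is consistent and $(d+1)$-robust. No consistent mechanism has better robustness on this class.
\end{theorem}

\begin{proof}
For a charged link and $x>\bar f_i$, inequality \eqref{eq:L} bounds the second term of the maximum by
\[
\mu_i(\bar f_i)+\ell_i(x)-\ell_i(\bar f_i)=\ell_i(x)+\bar f_i\,\ell_i'(\bar f_i)\le\mu_i(x).
\]
So Lemma~\ref{lem:below} holds, and the proof of Theorem~\ref{thm:main} applies with $d+1$ in place of $2$.

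For the lower bound, repeat the proof of Lemma~\ref{lem:lower} with $\ell_1(x)=x^d$, $\ell_2(x)=ax+d+1$ and $a=(d+1)r/\delta^2$. Every flow of rate $r$ then has modified cost at least $(d+1)r$, while $C_{opt}(r)\le r^{d+1}$.
\end{proof}

\subsection{The \textsc{ErrorTolerant} Mechanism}

We return to affine latencies, numbered so that $b_1<\cdots<b_m$. The charged links are then $1,\dots,k-1$, and $\bar f$ uses no link beyond $k$. We assume $L>0$, since otherwise no link is charged.

For $c\ge L$, the \textsc{Constant} mechanism of \cite{CCSV25} modifies the same links as Definition~\ref{def:mc}, but with $c$ in place of $L$. Their \textsc{ErrorTolerant} mechanism with threshold $\bar\eta>0$ chooses $c$ as follows. Take a Nash flow $g$ of rate $\bar f_k+\bar\eta$ on the unmodified links $k,\dots,m$, and let $c$ be the common latency of the links it uses.

\begin{theorem}\label{thm:tolerant}
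On parallel links with affine latencies and $L>0$, every Nash flow $f$ of rate $r$ under the \textsc{Constant} mechanism with parameter $c\ge L$ has $\hat C(f)\le(2c/L)\,C_{opt}(r)$. For \textsc{ErrorTolerant}, this factor is at most $2+2\bar\eta a_k/L$.
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich} and \eqref{eq:L}, both endpoints of each new segment lie on or below the line $(c/L)\mu_i$. Hence $\hat\ell_i\le(c/L)\mu_i$ for all $i$, and the chain \eqref{eq:chain} gives the first claim.

For \textsc{ErrorTolerant}, some link $h\ge k$ has $g_h>\bar f_h$. This link is uncharged, so $c=\ell_h(g_h)\ge\ell_h(\bar f_h)\ge L$. Moreover, the Nash condition gives $c\le\ell_k(g_k)\le\ell_k(\bar f_k+\bar\eta)=L+a_k\bar\eta$.
\end{proof}

Since $L\ge b_k$, this implies the robustness bound $2+2\bar\eta a_k/b_k$ of \cite[Theorem 2]{CCSV25}.

\end{document}
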